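# Asymptotically Least Input Constraint for Prescribed Performance Tracking with Only n − 1 Bounded Reference Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much input a prescribed tracking accuracy costs. The plant is a chain of $n\ge2$ integrators with matched Lipschitz uncertainty and a bounded disturbance. The reference is not known in advance, and only the reference and its first $n-1$ derivatives are bounded. As the steady-state error bound $\psi_\infty$ tends to zero with the other data fixed, the least input constraint over all causal controllers is shown to be asymptotic to $\kappa_n\bar\xi_{\mathsf d}(\bar\xi_{\mathsf d}/\psi_\infty)^{1/(n-1)}/\underline g$. Here $\bar\xi_{\mathsf d}$ is the reference bound and $\underline g$ is the least input gain. The constant $\kappa_n$ is given by an extremal problem for contraction semigroups in the 1-norm, and it lies between $0.23(n-1)$ and $1.36(n-1)$. It is approached by a causal reference shaper followed by an approximation-free controller. Linear time-invariant shapers attain it for $n=2$ and stay bounded away from it for each $n\ge3$. Finally, an example illustrates the trade-off.

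## I. INTRODUCTION

Tracking controllers are commonly given two specifications. A prescribed performance constraint (PPC) confines the tracking error to a shrinking funnel, and a prescribed input constraint (PIC) limits the actuator. Tightening the first is expected to require loosening the second. To size an actuator, one needs the rate of this exchange.

Funnel control [2] and approximation-free prescribed performance control [3] enforce a PPC with little model knowledge. Under a PIC, one either imposes sufficient feasibility conditions [4], [5] or widens the funnel during saturation [6]. Recently, such a condition was compared in [7] with the exact threshold of a second-order braking problem. In this literature, the reference normally has as many derivatives under control as the relative degree of the plant.

Mishra and Jagtap [1] proposed a bounded approximation-free law, together with a feasibility condition intended to capture the trade-off. Their condition, however, becomes *easier* to meet as $\psi_\infty$ decreases. The reason lies in the reference class. Assumption 4 of [1] bounds only $n-1$ derivatives, whereas the proof of Corollary 2.3 there also uses a bound on the $n$th. The class as stated is a natural one, since it contains piecewise linear paths for $n=2$ and trapezoidal velocity profiles for $n=3$. A bounded input cannot track such references exactly. What, then, is the least PIC that guarantees a given PPC for this class?

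Related tracking games are usually solved numerically in low dimension [8]. Sufficient conditions for robust infeasibility are obtained from support functions in [9], and it is known by example that nonlinear controllers can improve on the best linear peak-to-peak gain [10]. For linear filters, the question reduces to Stechkin's problem [11], and hence to the Landau–Kolmogorov inequality on the half-line [12]. That inequality also governs contraction semigroups on general Banach spaces [13], [14] and optimal causal differentiation [15]. To the best of our knowledge, the optimum over all causal controllers has not been determined for general $n$.

Motivated by this, the paper makes the following contributions under Assumptions 1–5 below.

1. The least PIC over all causal controllers is determined asymptotically, as $\psi_\infty\downarrow0$:
$$\bar\upsilon^*\sim\frac{\kappa_n\bar\xi_{\mathsf d}}{\underline g}\left(\frac{\bar\xi_{\mathsf d}}{\psi_\infty}\right)^{1/(n-1)},$$
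with an exact variational formula for $\kappa_n$. The law of [1] approaches this limit when it is fed a suitably shaped reference.
2. The constant $\kappa_n$ is shown to grow linearly in $n$. The corresponding constant for shapers that know the future is bounded.
3. Linear time-invariant shaping is shown to be optimal if and only if $n=2$. As a consequence, for each $n\ge3$, the Landau–Kolmogorov constant for the first power of a matrix generating contractions in the 1-norm is strictly below the half-line constant, uniformly in the matrix size.

Section II formulates the problem, and Section III gives the controller. Section IV collects the lemmas used for the theorems in Section V. Section VI contains an example, and Section VII concludes.

## II. Preliminaries and Problem Formulation

**Notations:** $\|\cdot\|_p$ is the $p$-norm of a vector or function. $\|\nu\|$ is the total variation of a measure, and $\delta_t$ is the unit mass at $t$. The standard basis of $\mathbb R^n$ is $b_1,\dots,b_n$, and $A$ is the shift matrix, $Ax=(x_2,\dots,x_n,0)^T$. Relations involving measurable signals hold almost everywhere.

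For $n\ge2$, consider the system
$$\dot\xi_i=\xi_{i+1}\quad(1\le i<n),\qquad \dot\xi_n=f(\xi)+g(\xi)\upsilon+d.\tag{1}$$
Let $\tilde\xi=\xi_1-\xi_{\mathsf d}$ be the tracking error. The PPC is $|\tilde\xi(t)|<\psi(t)=\psi_0e^{-\mu t}+\psi_\infty$, with $\psi_0,\mu,\psi_\infty>0$. The PIC is $|\upsilon|\le\bar\upsilon$. The functions $f,g,d$ are unknown, and the following constants are known.

**Assumption 1.** $|f(\xi)-f(\xi')|\le k_l\|\xi-\xi'\|_\infty$ and $|f(0)|\le\bar f$.

**Assumption 2.** $g$ is locally Lipschitz and $0<\underline g\le g\le\bar g$.

**Assumption 3.** $d$ is piecewise continuous and $|d|\le\bar d$.

**Assumption 4.** $\xi_{\mathsf d}\in C^{n-2}$, $\xi_{\mathsf d}^{(n-2)}$ is Lipschitz, and $|\xi_{\mathsf d}^{(i)}|<\bar\xi_{\mathsf d}$ for $0\le i\le n-1$.

**Assumption 5.** $\|\xi(0)\|_\infty\le R$ and $|\tilde\xi(0)|\le\rho<\psi_0$.

A controller is *causal* if it determines $\upsilon$ on $[0,t]$ from $\xi$ and $\xi_{\mathsf d}$ on $[0,t]$ and yields a unique closed-loop solution. It may be nonlinear, time-varying and of unlimited memory. Let $\bar\upsilon^*(\psi_\infty)$ be the infimum of those $\bar\upsilon$ for which one causal controller meets the PPC and PIC in all cases allowed by Assumptions 1–5. The problem is to determine $\bar\upsilon^*$ as $\psi_\infty\downarrow0$, with all other data fixed.

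Let $\mathcal Q$ be the set of real square matrices, of all sizes, with $Q_{jj}+\sum_{i\ne j}|Q_{ij}|\le0$ for every $j$. These are the matrices for which $e^{tQ}$, $t\ge0$, is a contraction in the 1-norm. Define
$$\kappa_n=\sup\big\{\|Qp\|_1-\|Q^np\|_1:\ Q\in\mathcal Q,\ \|p\|_1=1\big\}.\tag{2}$$

## III. Controller Design

The controller first replaces $\xi_{\mathsf d}$ by a nearby signal with a bounded $n$th derivative. This step uses the normalized system
$$\dot x=Ax+b_nu-b_{n-1}w.\tag{3}$$
A *shaper with bounds $(U,E)$* is a causal map from measurable signals $w:[0,\infty)\to[-1,1]$ to measurable signals $u$ such that $|u|\le U$ and the solution with $x(0)=0$ satisfies $|x_1|\le E$. We set $w=0$ for negative times.

Replacing $w(t),u(t),x_i(t)$ by $w(t/\tau),\ \tau^{-1}u(t/\tau),\ \tau^{n-i}x_i(t/\tau)$ changes the bounds to $(U/\tau,\tau^{n-1}E)$. The invariant $UE^{1/(n-1)}$ is called the *cost*.

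Fix a shaper with bounds $(U,1)$. Define $\tau>0$ and the input of the shaper by
$$\bar\xi_{\mathsf d}(\tau^{n-1}+\tau^n)=\psi_\infty,\qquad w(s)=\xi_{\mathsf d}^{(n-1)}(\tau s)/\bar\xi_{\mathsf d}.$$
The shaped reference is
$$\xi_{\mathsf s}(t)=\xi_{\mathsf d}(t)+\bar\xi_{\mathsf d}\tau^{n-1}x_1(t/\tau)+\theta(t),\tag{4}$$
$$\theta(t)=\chi(t)\Big(\sum_{i=0}^{n-2}\tilde\xi^{(i)}(0)\frac{t^i}{i!}+\xi_n(0)\frac{t^{n-1}}{(n-1)!}\Big).$$
Here $0\le\chi\le1$ is a smooth cutoff equal to one near $0$. By Assumptions 4 and 5, its support can be fixed so short that $|\theta(t)|\le\psi_0e^{-\mu t}$ for all admissible initial data. From (3),
$$\xi_{\mathsf s}^{(n-1)}=\bar\xi_{\mathsf d}x_n(t/\tau)+\theta^{(n-1)},\qquad \xi_{\mathsf s}^{(n)}=\frac{\bar\xi_{\mathsf d}}{\tau}u(t/\tau)+\theta^{(n)}.\tag{5}$$
Hence $z=\xi_1-\xi_{\mathsf s}$ and its first $n-1$ derivatives vanish at $t=0$.

For a fixed $a>0$, the law of [1] is now applied to $z$:
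$$r=\Big(\frac{d}{dt}+a\Big)^{n-1}z,\qquad \psi_r=a^{n-1}\bar\xi_{\mathsf d}\tau^n,\qquad \upsilon=-\frac{2\bar\upsilon}{\pi}\arctan\Big(\frac{\pi}{2\bar\upsilon}\tan\frac{\pi r}{2\psi_r}\Big).\tag{6}$$
Neither step uses or approximates $f$, $g$ or $d$.

## IV. Preliminaries for the Stability Analysis

This section first shows that $\kappa_n$ is the least cost of a shaper. It then finds the best linear shaper and improves on it. Two routine estimates are needed.

**Lemma 1.** (a) If a solution of (3) has $|x_1|\le1$, $|w|\le1$ and $|u|\le U$ on an interval of length at least one, then $\|x\|_\infty\le M$ there, where $M$ depends only on $n$ and $U$.

(b) Suppose a causal rule produces $\bar u$ and an absolutely continuous $\bar x$, with $\bar x(0)=0$, $|\bar u|\le U$ and $|\bar x_1|\le E$. Suppose the residual $\varrho=\dot{\bar x}-A\bar x-b_n\bar u+b_{n-1}w$ satisfies $\|\int_I\varrho\|_\infty\le\gamma$ on every interval $I$ of length at most one. Then there is a shaper with bounds $(U+c\gamma,E+c\gamma)$, where $c$ depends only on $n$.

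*Proof.* (a) By variation of constants, the polynomial $s\mapsto b_1^Te^{As}x(t)$ is bounded in terms of $n$ and $U$ on $[0,\frac12]$ or on $[-\frac12,0]$. Its coefficients are therefore bounded.

(b) Choose $K$ so that $F=A+b_nK$ is Hurwitz, and put $u=\bar u+K(x-\bar x)$. Then $x-\bar x=-\int_0^te^{F(t-s)}\varrho(s)\,ds$. Integrate by parts and use $\|\int_s^t\varrho\|_\infty\le\gamma(1+t-s)$. ∎

The next proof uses support functions, as in [9]. The test directions are coupled through a matrix $Q\in\mathcal Q$, and Lemma 3 will show that this makes the test exact.

**Lemma 2.** Let $0<U<\kappa_n$. There are $T\ge1$ and finitely many smooth signals $w:[0,T]\to[-1,1]$, vanishing near both endpoints, with the following property. Whatever the common initial state, no causal rule with $|u|\le U$ keeps $|x_1|\le1$ on $[0,T]$ for all of them.

*Proof.* Choose $Q\in\mathcal Q$, $p$ and $\lambda\in(0,1)$ such that
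$$\alpha=\lambda\|Qp\|_1-U\|p\|_1-\|Q^np\|_1>0.$$
Take $\beta\in C_c^\infty(0,1)$ with $0\le\beta\le1$ and $\int\beta=\lambda$. For $T=Jh$, use the signals $w(t)=\sum_{j=0}^{J-1}\sigma_j\beta(t/h-j)$ with $\sigma_j=\pm1$.

Suppose a successful rule exists. Let $H_j(q)=\max|q^Tx(jh)|$, the maximum being over these signals. This is a seminorm with $H_j(b_1)\le1$, and $H_j(q)\le M\|q\|_1$ by Lemma 1(a). Below, the constants in $O(h^2)$ are independent of $j$, $T$ and the rule. We have
$$x((j+1)h)=(I+hA)x(jh)+h(u_jb_n-\lambda\sigma_jb_{n-1})+O(h^2),\qquad |u_j|\le U.$$
By causality, $x(jh)$ does not depend on $\sigma_j$. Choosing this sign last gives, for fixed $q$,
$$H_{j+1}(q)\ge H_j\big((I+hA^T)q\big)+h\big(\lambda|q_{n-1}|-U|q_n|\big)-O(h^2).\tag{7}$$

Let $q^i\in\mathbb R^n$ be the transposed rows of $[(-Q)^{n-1}p,\dots,-Qp,\,p]$, and let $S=I+hQ$. Since $A^Tq=(0,q_1,\dots,q_{n-1})^T$,
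$$\sum_lS_{il}(I+hA^T)q^l=q^i-h\big((-Q)^np\big)_i\,b_1+O(h^2).$$
For small $h$, the absolute column sums of $S$ are at most one. Thus $\Phi_j=\sum_iH_j(q^i)$ satisfies
$$\Phi_j\le\sum_lH_j\big((I+hA^T)q^l\big)+h\|Q^np\|_1+O(h^2).$$
Summing (7) over $q=q^l$ now gives $\Phi_{j+1}\ge\Phi_j+\alpha h-O(h^2)$.

Fix $h$ so small that the increment is at least $\alpha h/2$. Then $\alpha T/2\le\Phi_J\le M\sum_i\|q^i\|_1$, which fails for large $T$. ∎

For the converse, we pass through an Euler discretization, a standard device in peak-to-peak control [16], and use first-order sigma-delta quantization.

**Lemma 3.** For every $U>\kappa_n$ there is a shaper with bounds $(U,1)$.

*Proof.* Fix $h>0$. Consider real functions on the finite words $\omega$ over $\{-1,1\}$, taken to be zero on the empty word. For nonempty $\omega$, let $\hat w(\omega)$ be its last letter, and let $\omega^-$ be the word without that letter. Put $Dv(\omega)=(v(\omega)-v(\omega^-))/h$.

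On the nonempty words of length at most $J$, the matrix $Q=-D^T$ belongs to $\mathcal Q$. By (2), for every $p$,
$$p^TD\hat w\le\|Qp\|_1\le\kappa_n\|p\|_1+\|Q^np\|_1.$$
The right side is the support function of the compact convex set $\{\hat u-D^nv:\|\hat u\|_\infty\le\kappa_n,\ \|v\|_\infty\le1\}$. Hence $D\hat w$ lies in this set. A diagonal argument in $J$ gives $\hat u$ and $v$ on all words, with these bounds and $D\hat w=\hat u-D^nv$.

The vector $\hat x=(v,Dv,\dots,D^{n-2}v,\,D^{n-1}v+\hat w)^T$ satisfies
$$D\hat x=A\hat x+b_n\hat u-b_{n-1}\hat w.$$
It is bounded independently of $h$. To see this, choose $G$ so that $A-Gb_1^T$ has eigenvalues $-1,\dots,-n$, and write $A\hat x=(A-Gb_1^T)\hat x+Gv$. Each eigencoordinate solves $(D+i)\zeta=y$, with $y$ bounded independently of $h$. Induction on the word length gives $|\zeta|\le\|y\|_\infty/i$.

Given $w$, define $\bar w=\sigma_j$ on $[jh,(j+1)h)$, where $\sigma_j=1$ if $\int_0^{jh}(w-\bar w)\ge0$ and $\sigma_j=-1$ otherwise. By induction, $|\int_0^t(w-\bar w)|\le2h$.

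On the same interval, put $\omega=\sigma_0\cdots\sigma_j$ and $\bar u=\hat u(\omega)$, and let $\bar x$ move linearly from $\hat x(\omega^-)$ to $\hat x(\omega)$. This rule is causal. Its residual is $A(\hat x(\omega)-\bar x)+b_{n-1}(w-\bar w)$, so Lemma 1(b) applies with $\gamma=O(h)$. The resulting cost is at most $\kappa_n+O(h)$. Take $h$ small and rescale. ∎

**Corollary 3.1.** $\kappa_n$ is the infimum of the costs of all shapers.

*Proof.* Rescale to $E=1$ and apply Lemmas 2 and 3. ∎

A shaper is called *linear* if $u=\nu*w$ for a finite signed measure $\nu$ on $[0,\infty)$. Then $x_1=-k*w$, where $k=0$ for $t\le0$ and
$$k(t)=\frac{t^{n-2}}{(n-2)!}-\int_{[0,t]}\frac{(t-s)^{n-1}}{(n-1)!}\,d\nu(s),\qquad t>0.\tag{8}$$
Equivalently, $\nu+k^{(n)}=\delta_0'$ as distributions. The best bounds are $(\|\nu\|,\|k\|_1)$. Let $\kappa_n^{\rm lin}$ be the infimum of the costs of linear shapers.

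Let $C_n$ be the best constant in $\|\varphi'\|_\infty\le C_n\|\varphi\|_\infty^{1-1/n}\|\varphi^{(n)}\|_\infty^{1/n}$ on $[0,\infty)$. Matorin [17] proved that
$$C_n\le n^2(2^{n-1}n!)^{-1/n},\quad\text{with equality for }n=2,3.\tag{9}$$
The next lemma is the classical duality for Stechkin's problem [11], in the form needed here.

**Lemma 4.** $\kappa_n^{\rm lin}=(n-1)(C_n/n)^{n/(n-1)}$. This cost is attained by a pair $(k,\nu)$ that minimizes $\|\nu\|+\|k\|_1$. For this pair there is a function $\varphi$ with $\|\varphi\|_\infty,\|\varphi^{(n)}\|_\infty\le1$ such that
$$\varphi\,d\nu=d|\nu|,\qquad(-1)^n\varphi^{(n)}k=|k|.\tag{10}$$

*Proof.* By scaling and translation, $C_n$ is the supremum of $-\varphi'(0)$ under $\|\varphi\|_\infty,\|\varphi^{(n)}\|_\infty\le1$. By the Arzelà–Ascoli theorem, it is attained.

For smooth compactly supported $\varphi$, relation (8) is equivalent to
$$-\varphi'(0)=\int\varphi\,d\nu+(-1)^n\int k\varphi^{(n)}.\tag{11}$$
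Mollification and cutoff extend (11) to all $\varphi$ with $\varphi$ and $\varphi^{(n)}$ bounded. Hence every linear shaper has $\|\nu\|+\|k\|_1\ge C_n$.

Conversely, apply the Hahn–Banach and Riesz theorems to the functional $(\varphi,\varphi^{(n)})\mapsto-\varphi'(0)$ on a subspace of $C_0[0,\infty)^2$. They give measures $\nu,k$ that satisfy (11) and have combined total variation at most $C_n$. Then $k$ is necessarily the function (8). Equality in (11) for an extremal $\varphi$ gives (10).

Finally, for a linear shaper of cost $U$, the minimum of $\|\nu\|/\tau+\tau^{n-1}\|k\|_1$ over $\tau>0$ is $n(U/(n-1))^{(n-1)/n}$. The formula follows. ∎

**Lemma 5.** For $n\ge3$, some optimal linear shaper has atoms at $t_1,t_2>0$, with masses $\nu_1,\nu_2$, such that $\nu_1k(t_1)<0$ and $\nu_2k(t_2-s)>0$ for all small $s>0$.

The proof is in the Appendix. The lemma means that any history which brings the error close to its peak leaves some input unused. A nonlinear shaper can spend it.

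**Lemma 6.** $\kappa_n<\kappa_n^{\rm lin}$ for every $n\ge3$.

*Proof.* Rescale the shaper of Lemma 5 so that $\|k\|_1=1$ and $U=\|\nu\|=\kappa_n^{\rm lin}$. Write $y=k*w=-x_1$. Fix $h>0$ so small that:

- $3h<\min(t_1,t_2)$ and $k>0$ on $(0,6h]$;
- $\nu_1k<0$ on $J_1=[t_1-2h,t_1+2h]$;
- $\nu_2k>0$ on $J_2=[t_2-2h,t_2)$.

Let $k_0=\min_{[h,6h]}k$ and $0<\gamma<k_0h$. Below, $c$ denotes constants independent of $\gamma$, $\varepsilon$ and $w$.

*Alarms.* Raise an alarm of sign $\sigma=\pm1$ at time $jh$, $j\ge0$, if some admissible continuation of $w|_{[0,jh]}$ gives $\sigma y(t^*)\ge1-\gamma$ at some $t^*\in[(j+1)h,(j+2)h]$. This is a causal test. It implies
$$\int_{t^*-jh}^\infty\big(|k(s)|-\sigma k(s)w(t^*-s)\big)\,ds\le\gamma,\tag{12}$$
where the integrand is nonnegative.

Opposite alarms cannot occur at indices $j\le j'\le j+3$. Otherwise (12) would give $k_0\int_{(j-1)h}^{jh}(1\pm w)\le\gamma$ for both signs, and adding these gives $k_0h\le\gamma$. Let $\sigma_j$ be the sign of the alarm at $jh$, or zero if there is none.

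Choose $\eta_0\ge0$ supported in $[0,3h]$, smooth on $(0,\infty)$, and equal to $(t/h)^n$ on $[0,2h]$. Define
$$\eta(t)=\varepsilon\sum_j\sigma_j\eta_0(t-jh),\qquad\bar x=x+(\eta,\dots,\eta^{(n-1)})^T.$$
Let $\bar u$ be $u+\eta^{(n)}$ clipped to $[-U,U]$. Both $|\eta|$ and $|\eta^{(n)}|$ are at most $c\varepsilon$.

*The error decreases.* If $|y(t)|<1-\gamma$, then $|\bar x_1(t)|\le1-\gamma+c\varepsilon$. This covers $t<h$, where $|y|\le1-k_0h$.

If $\sigma y(t)\ge1-\gamma$, then $\sigma_j=\sigma$ for an index with $t\in[(j+1)h,(j+2)h]$. No term of opposite sign is active at $t$, so $\varepsilon\le\sigma\eta(t)\le c\varepsilon$. In both cases $|\bar x_1|\le1-\varepsilon$, provided $\varepsilon$ is small relative to $\gamma$.

*Clipping is rare.* Let $\ell(\gamma)$ be the supremum of the measures of the sets $B\subset J_1\cup J_2$ with $\int_B|k|\le\gamma$. Then $\ell(\gamma)\to0$ as $\gamma\to0$.

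Suppose $\sigma_j=1$ and $t\in[jh,(j+3)h]$. The lag $s_i=t_i-(t-t^*)$ lies in the range of integration in (12). Also $s_1\in J_1$, and $s_2\in J_2$ when $t>(j+2)h$. Outside a set of times of measure at most $2\ell(\gamma)$, the value $w(t-t_i)$ therefore has the sign of $k(s_i)$ in these cases. At such times,
$$u(t)\le U-|\nu_1|,\qquad\text{and}\qquad u(t)\ge-U+|\nu_2|\ \text{ if }t>(j+2)h.$$
Now $\eta_0^{(n)}(t-jh)$ can be negative only for $t>(j+2)h$. Thus $u(t)$ has a margin of at least $\min_i|\nu_i|$ in the direction of this term. The case $\sigma_j=-1$ is symmetric.

Whenever $\eta^{(n)}(t)\ne0$, one of its terms has the same sign. For small $\varepsilon$, clipping is therefore confined to the exceptional sets. The residual has size at most $c\varepsilon$, so its absolute integral over any unit interval is at most $c\varepsilon\ell(\gamma)$.

Lemma 1(b) gives a shaper of cost at most
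$$\big(U+c\varepsilon\ell(\gamma)\big)\big(1-\varepsilon+c\varepsilon\ell(\gamma)\big)^{1/(n-1)}.$$
This is less than $U$ if first $\gamma$ and then $\varepsilon$ are chosen small. Corollary 3.1 completes the proof. ∎

## V. Stability Analysis

The lemmas are now applied to system (1). Write $\Lambda=(\bar\xi_{\mathsf d}/\psi_\infty)^{1/(n-1)}$.

**Theorem 1.** Consider system (1) under Assumptions 1–5, with $n\ge2$ and $\mu>0$.

(a) Let $U>\kappa_n$ and fix a shaper with bounds $(U,1)$. There is a constant $c$, independent of $\psi_\infty\in(0,\bar\xi_{\mathsf d}]$, with the following property. Under the feasibility condition
$$\underline g\,\bar\upsilon>U\bar\xi_{\mathsf d}\Lambda+c,\tag{13}$$
the controller (4), (6) meets the PPC and PIC, and $\xi$, $x$ and $r$ remain bounded.

(b) With the other data fixed,
$$\lim_{\psi_\infty\downarrow0}\frac{\underline g\,\bar\upsilon^*(\psi_\infty)}{\bar\xi_{\mathsf d}\Lambda}=\kappa_n.$$
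The lower bound already holds for the known plant $f=0$, $g=\underline g$, $d=0$, started at rest, and for $C^\infty$ references.

*Proof.* (a) The filters $1/(s+a)$ and $s/(s+a)$ have peak gains $1/a$ and $2$. Since $z$ starts with zero data, the cascade estimate of [1, Lemma 2] gives
$$|z^{(i)}|<(2a)^i\bar\xi_{\mathsf d}\tau^n,\qquad0\le i\le n-1,\tag{14}$$
for as long as $|r|<\psi_r$. Here $\tau<1$. By (4), (5), (14) and Lemma 1(a), the state $\xi$ is then bounded independently of $\psi_\infty$.

The difference $\dot r-z^{(n)}$ is a fixed linear combination of $\dot z,\dots,z^{(n-1)}$. Hence, with $c_0$ independent of $\psi_\infty$,
$$|\dot r-g\upsilon|\le U\bar\xi_{\mathsf d}/\tau+c_0.$$
Moreover, $1/\tau=\Lambda(1+\tau)^{1/(n-1)}\le\Lambda+1$, because $\Lambda\tau\le1$. Put $c=c_0+U\bar\xi_{\mathsf d}$.

As $r\to\pm\psi_r$, the input tends to $\mp\bar\upsilon$. By (13), there is $r_*\in(0,\psi_r)$ such that $r\dot r<0$ whenever $r_*\le|r|<\psi_r$. Since $r(0)=0$, it follows that $|r|\le r_*$. The solution is therefore global and bounded, and $|\upsilon|<\bar\upsilon$. Finally,
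$$|\tilde\xi|\le|z|+\bar\xi_{\mathsf d}\tau^{n-1}+|\theta|<\psi_\infty+\psi_0e^{-\mu t}.$$

(b) By (a) and Lemma 3, the upper limit is at most $\kappa_n$. For the lower limit, take the stated plant, and fix $0<U<\kappa_n$ and $\lambda\in(0,1)$. Put $L=\lambda\bar\xi_{\mathsf d}$, and now define $\tau$ by $L\tau^{n-1}=\psi_\infty/\lambda$. Choose $t_0$ with $\psi(t_0)\le\psi_\infty/\lambda$.

Extend each signal $w$ of Lemma 2 by zero. Let $\xi_{\mathsf d}=0$ up to $t_0$, and let $\xi_{\mathsf d}^{(n-1)}(t)=Lw((t-t_0)/\tau)$ afterwards. On $[t_0,t_0+2]$, the derivatives of order below $n-1$ are $O(\tau)$. Multiply $\xi_{\mathsf d}$ by a smooth cutoff of fixed shape that falls from one to zero on $[t_0+1,t_0+2]$. For small $\psi_\infty$, we have $\tau T<1$, and these references are smooth and satisfy Assumption 4.

Evaluated at $t=t_0+\tau s$, the variables
$$x_i=\frac{\tilde\xi^{(i-1)}}{L\tau^{n-i}}\ \ (i<n),\qquad x_n=\frac{\xi_n}{L},\qquad u=\frac{\tau\underline g\,\upsilon}{L}$$
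solve (3) in the time $s$. By causality, $x(0)$ is the same for all these references. The PPC gives $|x_1|\le1$. Lemma 2 therefore forces
$$\underline g\,\bar\upsilon>UL/\tau\ge\lambda^3U\bar\xi_{\mathsf d}\Lambda.$$
Let $\psi_\infty\downarrow0$, and then $\lambda\uparrow1$ and $U\uparrow\kappa_n$. ∎

**Theorem 2.** For every $n\ge2$,
$$(n-1)\max\Big\{\frac{2}{(n!)^{1/(n-1)}},\ \frac{2}{\pi e}\Big\}\le\kappa_n\le\kappa_n^{\rm lin}<\frac e2(n-1).$$
Moreover, $\kappa_2=\kappa_2^{\rm lin}=1$, whereas $\kappa_n<\kappa_n^{\rm lin}$ for every $n\ge3$.

*Proof.* Corollary 3.1, Lemma 4 and (9) give
$$\kappa_n\le\kappa_n^{\rm lin}\le\frac{n-1}{2}\Big(\frac{n^n}{n!}\Big)^{1/(n-1)}.$$
The last expression equals one for $n=2$. It is always less than $e(n-1)/2$, because $n^n/n!=\prod_{j=1}^{n-1}(1+1/j)^j$. The strict inequality for $n\ge3$ is Lemma 6.

*First lower bound.* Take a shaper with bounds $(U,1)$, and let $x$ be its response to $w\equiv-1$. Taylor's formula, applied to the response to a signal that switches to $+1$ at time $t$, gives for $s>0$
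$$-1\le\sum_{i=0}^{n-1}x_1^{(i)}(t)\frac{s^i}{i!}-\frac{2s^{n-1}}{(n-1)!}+\frac{Us^n}{n!}.$$
Average over $t\in[0,T]$ and let $T\to\infty$. By Lemma 1(a), the terms with $i\ge1$ average to zero. Hence $U\ge2n/s-2\,n!/s^n$. Taking $s^{n-1}=n!$ proves the bound, and in particular $\kappa_2=1$.

*Second lower bound.* By (2), the inequality
$$\|Qp\|\le\kappa_n\|p\|+\|Q^np\|\tag{15}$$
holds in the 1-norm for $Q=(P-I)/h$ whenever the matrix $P$ is a 1-norm contraction.

It extends to every contraction $P$ of $L^1(\Gamma)$, where $\Gamma$ is the standard Gaussian measure on $\mathbb R^N$. Indeed, let $E_j$ be the conditional expectations for refining finite partitions that generate the Borel sets. Their ranges are finite-dimensional $\ell^1$ spaces, and $E_jPE_j\to P$ strongly.

We now use the standard Gaussian embedding of Hilbert space (see [18]). For a Euclidean contraction $S$, the Mehler operator
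$$(PF)(y)=\int F\big(S^Ty+(I-S^TS)^{1/2}y'\big)\,d\Gamma(y')$$
is a contraction of $L^1(\Gamma)$. It maps the function $p^Ty$, whose norm is $\sqrt{2/\pi}\,\|p\|_2$, to $(Sp)^Ty$. So (15) holds in the 2-norm for $Q=(S-I)/h$.

Taking $S=e^{hQ}$ and $h\downarrow0$ gives (15) for every matrix with $Q+Q^T\le0$. Finite-dimensional compressions extend it to bounded dissipative operators on $L^2(0,1)$.

Take $Q=-(n/e)V$, where $Vp(t)=\int_0^tp$. This operator is dissipative, since $\langle Vp,p\rangle=\frac12(\int_0^1p)^2$. Also $\|V^n\|\le1/n!$, and $p(t)=\cos(\pi t/2)$ gives $\|Vp\|_2=\frac2\pi\|p\|_2$. By (15) and Stirling's inequality,
$$\kappa_n\ge\frac{2n}{\pi e}-\frac{(n/e)^n}{n!}\ge\frac{2n}{\pi e}-\frac1{\sqrt{2\pi n}}\ge\frac{2(n-1)}{\pi e}\qquad(n\ge3).$$
The case $n=2$ follows from $\kappa_2=1$. ∎

**Corollary.** The best constant $C$ for which
$$\|Qp\|_1\le C\,\|p\|_1^{1-1/n}\|Q^np\|_1^{1/n}$$
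holds for all $Q\in\mathcal Q$ and all $p$ is $n(\kappa_n/(n-1))^{1-1/n}$. It equals $C_n$ for $n=2$ and is strictly smaller for every $n\ge3$.

*Proof.* The set $\mathcal Q$ is a cone. Optimize (2) over the positive multiples of $Q$, and apply Lemma 4 and Theorem 2. ∎

By comparison, the best constant over contraction semigroups on all Banach spaces is exactly $C_n$ [13].

**Remark 1.** The growth of $\kappa_n$ is due to causality. On the whole line, the constant corresponding to $C_n$ is less than $\pi/2$ [19]. The proof of Lemma 4, carried out on $\mathbb R$, then gives a noncausal linear shaper of cost less than $\pi/2$ for every $n$.

## VI. Example and Discussion

The example in [1] has $n=2$, $\underline g=2$, $k_l=\bar d=\bar\xi_{\mathsf d}=0.5$ and $\psi(t)=e^{-t}+0.01$. The feasibility condition there accepts $\bar\upsilon=6$. The leading term in Theorem 1 is $\bar\xi_{\mathsf d}^2/(\underline g\psi_\infty)=12.5$.

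A direct calculation confirms that $\bar\upsilon=6$ is insufficient for the class in Assumption 4. Take the admissible plant $\ddot\xi_1=2\upsilon$ at rest, and hold $\xi_{\mathsf d}=0$ until $t=8$. From then on, the funnel is narrower than $0.021$. If the reference descends with slope $-0.49$ for one second, the PPC forces $\dot{\tilde\xi}(t')<0.021$ at some time $t'$ in the descent.

A second admissible reference agrees with the first up to $t'$, rises with slope $0.49$ for $0.08$ seconds, and then stays constant. During the rise, any causal controller has $\dot{\tilde\xi}(t'+s)<-0.959+12s$. The error falls by more than $0.038$ and leaves the funnel. Thus Theorem 1 of [1] needs an additional bound on $\xi_{\mathsf d}^{(n)}$. The sinusoid simulated there has such a bound.

For low orders, Theorem 2 and Lemma 4 give the following rounded values. The last row uses $C_4\approx4.288$ from [12].

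| $n$ | lower bound on $\kappa_n$ | $\kappa_n^{\rm lin}$ | optimal linear shaper $\nu$ |
|---|---|---|---|
| 2 | 1 | 1 | $(\delta_0-\delta_2)/2$ |
| 3 | 1.63 | 2.12 | $(8\delta_0-9\delta_1+\delta_3)/6$ |
| 4 | 2.08 | 3.29 | not explicit here |

The case $n=2$ is the elementary game of a double integrator following a single integrator, and its optimal shaper is a moving average. For $n=3$, the three-tap filter is within a factor $1.3$ of the optimum.

For $n\ge3$, no closed form for $\kappa_n$ is obtained, and no explicit lower bound is given for the gap in Lemma 6. The shapers of Lemma 3 come from an existence argument and are not claimed to have low complexity.

## VII. Conclusion

The trade-off between PPC and PIC has been determined asymptotically for system (1) with references that have only $n-1$ bounded derivatives. As $\psi_\infty\downarrow0$, the least input grows like $\psi_\infty^{-1/(n-1)}$. Its constant is given by (2) and is of order $n$. An approximation-free controller approaches this limit after causal shaping of the reference, and linear time-invariant shaping suffices only for $n=2$. The value of $\kappa_3$ and the limiting behavior of $\kappa_n/n$ are left for future work.

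## Appendix: Proof of Lemma 5

For $n=3$, take $\nu=(8\delta_0-9\delta_1+\delta_3)/6$, which is Stechkin's difference formula. By (8), $k=t-\frac23t^2$ on $[0,1]$, $k=(3-t)^2/12$ on $[1,3]$, and $k=0$ afterwards. Thus $\|\nu\|=3$ and $\|k\|_1=\frac12$. The cost $3/\sqrt2$ is optimal by (9) and Lemma 4. Take $t_1=1$ and $t_2=3$.

Let $n\ge4$, and take $k,\nu,\varphi$ from Lemma 4. By (10), $\varphi$ is a polynomial of degree $n$ on each component of $\{k\ne0\}$, so $\nu$ is purely atomic there. It therefore suffices to show that $k\,d\nu$ takes both signs on $(0,\infty)$.

On $(0,\infty)$ we have $k\in L^1$ and $k^{(n)}=-\nu$. By interpolation, $k,\dots,k^{(n-1)}$ are integrable and of bounded variation, so they vanish at infinity. Also $k^{(i)}(0)=0$ for $i\le n-3$.

**Odd order, $n=2m+1\ge5$.** The function
$$W=\sum_{i=0}^{m-1}(-1)^ik^{(i)}k^{(2m-i)}+\frac{(-1)^m}{2}\big(k^{(m)}\big)^2$$
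satisfies $dW=-k\,d\nu$ and $W(0+)=W(\infty)=0$. Integration by parts gives $\int W=(-1)^m(m+\frac12)\int(k^{(m)})^2\ne0$. Hence $W$ is not monotone, as required.

**Even order, $n=2m\ge4$.** Here $(-1)^m\int k\,d\nu=-\int(k^{(m)})^2<0$. It remains to exclude
$$(-1)^mk\,d\nu\le0\quad\text{on }(0,\infty).\tag{16}$$
Assume (16), and let $T\le\infty$ be the end of the support of $k$. The function $k$ vanishes on no subinterval of $(0,T)$, since truncating $k$ and $\nu$ there would reduce $\|\nu\|+\|k\|_1$. Rolle's theorem then gives, for bounded intervals $I\subset(0,T)$,
$$\#\{\text{zeros of }k\text{ in }I\}\le n+\#\{\text{sign changes of }\nu\text{ in }I\}.\tag{17}$$
The right side is finite. Indeed, $\varphi$ is Lipschitz, and by (10) it must pass between $-1$ and $1$ at each sign change of $\nu$.

*Case $T<\infty$.* Suppose $k$ has $Z_1$ zeros in $(0,T)$ with a sign change and $Z_2$ without. Put $Z=Z_1+2Z_2+1$. On each component of $\{k\neq0\}$, the derivative $k'$ takes the sign of $k$ and later the opposite sign. So $k'$ has at least $Z$ sign changes.

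The functions $k',\dots,k^{(n-3)}$ vanish at $0$ and $T$, so $k^{(n-2)}$ has at least $Z+n-3$ sign changes. The next two differentiations lose none, because the functions vanish beyond $T$. Thus $\nu$ has at least $Z+n-3$ sign changes on $(0,T]$.

However, (16) fixes the sign of $\nu$ except at the zeros of $k$ and at $T$. This allows at most $Z$ sign changes, contradicting $n\ge4$.

*Case $T=\infty$.* Let $\mathcal E$ be the Euler spline with $\|\mathcal E\|_\infty=\|\mathcal E^{(n)}\|_\infty=1$, and let $H$ be its half-period. Then $\mathcal E^{(n)}=(-1)^m\operatorname{sgn}\mathcal E$, and the zeros of $\mathcal E$ lie midway between its extrema.

Kolmogorov's inequality and comparison theorem [19] state the following. If $\|\phi\|_\infty,\|\phi^{(n)}\|_\infty\le1$ on $\mathbb R$, then $\|\phi^{(n-1)}\|_\infty\le H/2$, and $|\phi'(s)|\le|\mathcal E'(t)|$ whenever $\phi(s)=\mathcal E(t)$. In particular, $\phi$ needs time at least $H$ to pass between $-1$ and $1$.

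These facts apply to every $C^{n-1}_{\rm loc}$ limit $\phi$ of translates $\varphi(\cdot+s_j)$ with $s_j\to\infty$. Every such sequence has a convergent subsequence. Consequently, for each fixed $N$, every sufficiently distant interval of length $NH$ contains at most $N$ sign changes of $\nu$. By (17), it contains at most $N+n$ zeros of $k$.

By (10), any limit $\phi$ therefore has $\phi^{(n)}=\pm1$, with at most $N+n$ jumps in each open interval of length $NH$. The gaps between jumps are at most $H$, because $|\phi^{(n-1)}|\le H/2$. Any $N+n$ consecutive gaps have total length at least $NH$. Their shortfalls from $H$ thus sum to at most $nH$, so the gaps tend to $H$.

Translating again yields a limit whose $n$th derivative is $\mathcal E^{(n)}$. It differs from $\mathcal E$ by a bounded polynomial, hence by a constant. The constant is zero because the limit is bounded by one. So $\mathcal E$ is itself a limit of translates of $\varphi$.

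Take $N=2n$ and a distant interval of length $NH$ on which $\varphi$ is sufficiently close in $C^{n-1}$ to a translate of $\mathcal E$. Position the interval so that it splits into $2N$ cells of length $H/2$, centered alternately at the extrema and zeros of this translate.

In a cell centered at a zero, $|\varphi|<1$, so $\nu=0$. There $\varphi^{(n-1)}$ is not monotone, so $k$ has a zero. These cells account for at least $N$ zeros of $k$. Hence at most $n$ of the cells centered at extrema contain a zero of $k$.

In a cell centered at an extremum, $\nu$ has the sign of $\mathcal E$. If $k$ has no zero there, then $\operatorname{sgn}k=\varphi^{(n)}=(-1)^m\operatorname{sgn}\mathcal E$, and (16) forces $\nu=0$.

Thus $\nu$ is carried by at most $n$ cells and has one sign on each. By (17), $k$ has at most $2n-1$ zeros in the interval. This contradicts the $N=2n$ zeros already found. ∎

## References

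[1] P. K. Mishra and P. Jagtap, "Approximation-free prescribed performance control with prescribed input constraints," arXiv:2210.06038, 2022.

[2] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM Control Optim. Calc. Var.*, vol. 7, 2002.

[3] C. P. Bechlioulis and G. A. Rovithakis, "A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems," *Automatica*, vol. 50, 2014.

[4] N. Hopfe, A. Ilchmann, and E. P. Ryan, "Funnel control with saturation: Nonlinear SISO systems," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[5] D. Liberzon and S. Trenn, "The bang-bang funnel controller for uncertain nonlinear systems with arbitrary relative degree," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[6] T. Berger, "Input-constrained funnel control of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 69, 2024.

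[7] Y. Dong, Z. Guo, and T. Berger, "Prescribed-performance tracking under limited and degraded actuation," arXiv:2611.40837, 2026.

[8] S. L. Herbert et al., "FaSTrack: A modular framework for fast and guaranteed safe motion planning," in *Proc. IEEE Conf. Decision and Control*, 2017.

[9] P. Trodden, J. M. Maestre, and H. Ishii, "On the limits of robust control under adversarial disturbances," arXiv:2507.03630, 2025.

[10] A. A. Stoorvogel, "Nonlinear $L_1$ optimal controllers for linear systems," *IEEE Trans. Autom. Control*, vol. 40, 1995.

[11] S. B. Stechkin, "Best approximation of linear operators," *Mat. Zametki*, vol. 1, pp. 137–148, 1967.

[12] I. J. Schoenberg and A. Cavaretta, "Solution of Landau's problem concerning higher derivatives on the halfline," MRC Tech. Summary Rep. 1050, Univ. of Wisconsin, 1970.

[13] M. W. Certain and T. G. Kurtz, "Landau–Kolmogorov inequalities for semigroups and groups," *Proc. Amer. Math. Soc.*, vol. 63, pp. 226–230, 1977.

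[14] P. R. Chernoff, "Optimal Landau–Kolmogorov inequalities for dissipative operators in Hilbert and Banach spaces," *Adv. Math.*, vol. 34, pp. 137–144, 1979.

[15] R. Seeber and H. Haimovich, "Deterministically optimal robust exact differentiators of arbitrary order," arXiv:2609.15564, 2026.

[16] W.-M. Lu and J. Doyle, "Attenuation of persistent $L_\infty$-bounded disturbances for nonlinear systems," Caltech Tech. Memo. CIT-CDS 95-002, 1995.

[17] A. P. Matorin, "On inequalities between the maxima of the absolute values of a function and its derivatives on a half-line," *Ukrain. Mat. Zh.*, vol. 7, 1955.

[18] S. Janson, *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.

[19] A. N. Kolmogorov, "On inequalities between the upper bounds of the successive derivatives of an arbitrary function on an infinite interval," *Amer. Math. Soc. Transl.*, ser. 1, vol. 2, 1962.
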